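\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\DeclareMathOperator{\prob}{P}
\newcommand{\brc}[1]{\left(#1\right)}

\begin{document}

\title{A Strict Gap Between the Maximum Satisfiability Thresholds of Regular and Uniform Random Formulas}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We compare two models of random $k$-CNF formulas: the uniform model, and the
regular model of Boufkhad, Dubois, Interian, and Selman, in which all literals
have the same degree up to rounding. A formula is $p$-satisfiable if some
assignment violates at most a fraction $(1-p)2^{-k}$ of its clauses. We prove
that the regular model has a strictly smaller $p$-satisfiability threshold for
every $k\ge2$ and every $p\in(0,1]$, except for $k=2$, $p=1$, where the
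thresholds are known to coincide. The proof has two parts. The first is an
ordering theorem for configuration models whose variables have i.i.d.\ degree
pairs of finite mean, and whose constraint is monotone in its literals. It
states that, up to $o(n)$, the expected optimum and the free energy can only
increase when the degree distribution is spread out in a certain convex order.
It also shows that constant degree asymptotically minimizes the expected
independence ratio among configuration graphs of a given mean degree. The second
part shows that the gain from Poisson degrees pays for a linear number of
additional clauses. The resulting gap is explicit but very small.
\end{abstract}

\section{Regular and Uniform Formulas and Motivation}\label{sec:intro}
Let $x_1,\dots,x_n$ be variables with values in $\{0,1\}$. The $2n$ expressions
$x_v$ and $\bar x_v=1-x_v$ are the literals. A clause is the OR of $k$ literals,
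and it is {\it legal} if its $k$ variables are distinct. A formula is a list of
$m$ clauses, and its density is $\alpha=m/n$. We write $M$ for the smallest
number of clauses violated by a truth assignment. Following \cite{ANP07}, a
formula is {\it $p$-satisfiable}, for $p\in(0,1]$, if $M\le(1-p)2^{-k}m$. The
case $p=1$ is ordinary satisfiability. Throughout, $k\ge2$ is fixed, and both
$o(1)$ and ``with high probability'' (w.h.p.) refer to $n\to\infty$.

A {\it uniform} formula of density $\alpha$ consists of $\lfloor\alpha n\rfloor$
independent, uniformly chosen legal clauses. To control the degrees we use the
configuration model. A {\it degree distribution} is a law $\mu$ on pairs $(a,b)$
of non-negative integers such that $d(\mu)\triangleq E(a+b)$ is positive and
finite. Each variable independently draws a pair $(a,b)$ from $\mu$. Its
positive literal receives $a$ edges and its negative literal receives $b$ edges.
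All the edges are listed in a uniformly random order, and the list is cut into
consecutive blocks of length $k$. These blocks are the clauses, and an
incomplete last block is discarded. Let $\rho_r$ be the law on
$\{\lfloor r\rfloor,\lceil r\rceil\}$ with mean $r$, and let $\pi_r$ be the
Poisson law with mean $r$. A {\it regular} formula of density $\alpha$ is
obtained from $\mu=\rho_r\otimes\rho_r$ with $r=k\alpha/2$. When $r$ is an
integer, every literal has degree exactly $r$.

Regular formulas were introduced in \cite{BDIS05}. The experiments reported
there for $k=3$ indicate that they are harder to solve than uniform formulas,
and that they become unsatisfiable at a lower density. For $k=2$ the
satisfiability threshold equals one in both models \cite{BDIS05,ChR92}. Rathi,
Aurell, Rasmussen, and Skoglund applied the first and second moment methods to
regular formulas, for $p=1$ in \cite{RARS10a} and for $p<1$ in \cite{RARS10b}.
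The latter paper is our starting point. Its explicit upper bound on the
threshold is the one that Achlioptas, Naor, and Peres \cite{ANP07} gave for the
uniform model, and its numerical lower bounds appear to approach the uniform
threshold as $k$ grows. This leaves open how the two thresholds themselves are
related.

For $p=1$ and large $k$ the answer is known from the work of Coja-Oghlan and
Panagiotou \cite{CoP16} (see also \cite{DSS22}): the uniform threshold exceeds
the regular one by about $\frac k2\ln2$. Such a comparison is obtained by
locating each threshold separately. For the uniform model there are now
spin-glass asymptotics at large density \cite{Pan18}, a variational formula for
the minimum number of violated clauses \cite{Pan26}, and a one-step version of
that formula which locates the satisfiability threshold \cite{KSAT26}. For
graphs with prescribed degrees, Salez \cite{Sal16} proved that the limits of
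many optimization problems are concave under mixing of degree distributions.
This does not order two distributions with the same mean. To our knowledge, even
a non-strict inequality between the regular and uniform thresholds was not known
for general $k$ and $p$.

We define
\begin{align}
\alpha^*(p)&\triangleq\sup\{\alpha:\prob(\text{a regular formula of density $\alpha$ is $p$-satisfiable})\not\to0\},\label{eq:defreg}\\
\alpha_{\rm unif}(p)&\triangleq\sup\{\alpha:\text{a uniform formula of density $\alpha$ is $p$-satisfiable w.h.p.}\}.\label{eq:defunif}
\end{align}
Thus regular formulas of any density above $\alpha^*(p)$ are w.h.p.\ not
$p$-satisfiable. Our main result, Theorem \ref{thm:main}, is
\[
\alpha^*(p)<\alpha_{\rm unif}(p)\qquad\text{for all $k\ge2$ and $p\in(0,1]$ with $(k,p)\ne(2,1)$.}
\]
We prove it without computing either threshold. The key fact is that the
contribution of one variable to the expected optimum is asymptotically convex in
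each of its two literal degrees, and submodular in the pair. This holds for
every constraint that is monotone in its literals, at every density and
temperature. It leads to an ordering of degree distributions (Theorem
\ref{thm:order}), which also applies to independent sets.

We borrow three devices from the theory of spin glasses. Studying the effect of
one added variable is the cavity method, as in \cite{ASS03}. Leaving a few edges
unmatched makes it applicable to fixed degrees, as in \cite{CoPe19}. Adding a
random number of auxiliary constraints, so that one more goes unnoticed, is a
form of stochastic stability \cite{AiC98}. The new ingredient is inequality
(\ref{eq:key}) below, which together with these devices gives convexity. In the
next section we prove the ordering theorem.

\section{Ordering of Degree Distributions via Convexity}\label{sec:order}
In this section we allow a more general objective. Fix a function
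$f:\{0,1\}^k\to[-1,0]$ that is non-decreasing in each argument, a field
$h\in\mathbb R$, and $\beta\in(0,\infty]$. For a formula and an assignment
$\sigma\in\{0,1\}^n$, let
\[
H(\sigma)=\sum_{\text{clauses }(\ell_1,\dots,\ell_k)}f\brc{\ell_1(\sigma),\dots,\ell_k(\sigma)}+h\sum_{v=1}^n\sigma_v,
\qquad U=\frac1\beta\ln\sum_\sigma e^{\beta H(\sigma)},
\]
with $U=\max_\sigma H(\sigma)$ when $\beta=\infty$. Adding, deleting, or altering
one clause changes $U$ by at most one. We put $u_n(\mu)\triangleq E(U)/n$ for the
configuration model with degree distribution $\mu$. Maximum satisfiability is
the case $f=\mathrm{OR}-1$, $h=0$, $\beta=\infty$. There $U=-M$, and we write
$e_n(\mu)\triangleq E(M)/n$. The first lemma collects some standard facts.

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(a)] The conditional expectation of $U$ given the degrees changes by at
most $2$ when one edge is added to a literal.
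\item[(b)] A uniform formula of density $\alpha$ has
$E(M)/n=e_n(\pi_r\otimes\pi_r)+o(1)$, where $r=k\alpha/2$.
\item[(c)] For regular and for uniform formulas, the variance of $M$ is $O(n)$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
For (a), append the new edge to the list and exchange it with a uniformly chosen
entry, possibly itself. The new list is uniformly ordered, and at most two
blocks are affected. For (b), note that with Poisson degrees the list is a
sequence of independent uniform literals whose length is Poisson with mean
$k\alpha n$. In expectation, the number of clauses differs from $\alpha n$ by
$O(\sqrt n)$, and $O(1)$ of them are illegal. For (c), expose the clauses one at
a time in the uniform model. In the regular model, expose the degrees and then
the entries of the list. The martingale increments are bounded, by (a) and
because a transposition affects at most two clauses.
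\end{IEEEproof}

We now relax the model slightly. A {\it stub} is a block of $k-1$ edges together
with one vacant place, chosen uniformly and independently among the $k$ places
of a clause. Filling the vacancy with a literal, or with one of the constants
$0$ and $1$, turns the stub into a term of $H$. Let $L=\lfloor\sqrt n\rfloor$,
and choose an integer vector $z=(s_0,s_1,w)$ uniformly from the box
\begin{equation}\label{eq:box}
0\le s_0<L,\qquad0\le s_1<L,\qquad3kL\le w<3kL+L.
\end{equation}
The {\it relaxed formula} is read from the random list as follows. The beginning
of the list is cut into $s_0$ stubs filled with $0$ and $s_1$ stubs filled with
$1$. The remaining edges among the first $w$ are not used, and we call them
{\it spare}. The edges after position $w$ are cut into clauses. Blocks that
cannot be completed are discarded. W.h.p.\ there are at least $kL$ spare edges.

Let $\bar u_n(\mu)$ be $E(U)/n$ for the relaxed formula. Only $O(L)$ terms have
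been added or removed, so $\bar u_n(\mu)=u_n(\mu)+o(1)$. The proof of Lemma
\ref{lem:basic}(a) applies to relaxed formulas as well. Now give the first $n-1$
variables independent degrees with law $\mu$, and write $E_{a,b}$ for the
expectation in the relaxed model when $x_n$ has degrees $(a,b)$. The
contribution of $x_n$ is
\begin{equation}\label{eq:psi}
\psi_n(a,b)\triangleq E_{a,b}(U)-E_{0,0}(U),\qquad\text{and}\qquad|\psi_n(a,b)|\le2(a+b).
\end{equation}

Let $G$ be the relaxed formula on the first $n-1$ variables. Cut $a+b$ further
stubs from its spare edges, fill $a$ of them with $x_n$ and $b$ of them with
$\bar x_n$, and call the resulting formula on $n$ variables $G(a,b)$. Let
$\mathcal E$ be the event that the first $n-1$ variables have at least
$d(\mu)n/2$ edges. It holds w.h.p. For a vector $y$ of three non-negative
integers, let $\Phi(a,b;y)$ be the expectation of $U(G(a,b))$ given
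$\mathcal E$, when $G$ is built with $z+y$ in place of $z$. We abbreviate
$\Phi(a,b)=\Phi(a,b;0,0,0)$. The next lemma shows that a shift of $z$ only adds
a linear term, and it relates $\psi_n$ to $\Phi$.

\begin{lemma}\label{lem:cavity}
There are a vector $\lambda_n\in[-1,1]^3$ and a number $\eta_n\in[0,k-1]$ such
that, for all fixed $a$, $b$, and $y$,
\begin{align}
\Phi(a,b;y)&=\Phi(a,b)+\lambda_n\cdot y+o(1),\label{eq:shift}\\
\psi_n(a,b)&=\Phi(a,b)-\Phi(0,0)+\eta_n(a+b)+o(1).\label{eq:cavity}
\end{align}
\end{lemma}
\begin{IEEEproof}
The list is exchangeable. So, given the degrees, the law of $G(a,b)$ depends
only on how many terms of each kind it has. Changing one of $a,b,s_0,s_1,w$ by
one adds or removes at most one term. Hence the expectation of $U(G(a,b))$,
given $\mathcal E$ and $z$, is $1$-Lipschitz in each of these five arguments.

Increase the $i$th coordinate of $y$ by one. The average over the box
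(\ref{eq:box}) telescopes, so the change in $\Phi(a,b;y)$ is $1/L$ times a
difference of two averages over opposite faces of a box. Each of these averages
is $1$-Lipschitz in $a$, $b$, and the coordinates of $y$. Let $\lambda_{n,i}$ be
this change at $a=b=0$, $y=0$. At any other point the change differs from
$\lambda_{n,i}$ by at most $2(a+b+\|y\|_1)/L$. This proves (\ref{eq:shift}).
Increasing $w$ removes clauses and $f\le0$, so $\lambda_{n,3}\ge0$.

To prove (\ref{eq:cavity}) we may condition on $\mathcal E$, since the bound in
(\ref{eq:psi}) holds for all values of the other degrees. Fix these degrees and
$z$. Let $N$ be the number of edges of the first $n-1$ variables, and let
$c=a+b$. With probability $1-O(L/n)$, the $c$ edges of $x_n$ lie in $c$ distinct
clauses. Any two placements of these edges are related by at most $c$
transpositions, so the corresponding conditional expectations of $U$ differ by
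at most $2c$. Conditioning on distinct clauses therefore changes the expectation
by $O(L/n)$. Under this conditioning the other edges are still uniformly
ordered, the clauses containing $x_n$ are $c$ filled stubs, and the number of
other clauses is
\[
\left\lfloor\frac{N+c-w}{k}\right\rfloor-c=\left\lfloor\frac{N-w-(k-1)c}{k}\right\rfloor .
\]
This is the law of $G(a,b)$ with $w$ increased by $(k-1)c$. Thus
$\psi_n(a,b)=\Phi(a,b;0,0,(k-1)c)-\Phi(0,0)+o(1)$, and (\ref{eq:shift}) gives
(\ref{eq:cavity}) with $\eta_n=(k-1)\lambda_{n,3}$.
\end{IEEEproof}

Write $\Delta_1\psi(a,b)=\psi(a+1,b)-\psi(a,b)$ and
$\Delta_2\psi(a,b)=\psi(a,b+1)-\psi(a,b)$. Let $\mathcal C$ be the set of
functions $\psi$ of at most linear growth which satisfy
\[
\Delta_1^2\psi\ge0,\qquad\Delta_2^2\psi\ge0,\qquad\Delta_1\Delta_2\psi\le0 .
\]
The following lemma is the central step, and it is where we use that $f$ is
monotone.

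\begin{lemma}[Convexity]\label{lem:convex}
Every pointwise limit of a subsequence of $(\psi_n)$ belongs to $\mathcal C$.
\end{lemma}
\begin{IEEEproof}
Let $U_1$ and $U_0$ be defined like $U$, but with the sum or maximum restricted
to $x_n=1$ and to $x_n=0$ respectively. Then
$U=\beta^{-1}\ln(e^{\beta U_1}+e^{\beta U_0})$, or $U=\max(U_1,U_0)$ if
$\beta=\infty$. In both cases, the gain in $U$ from a given increase of $U_1$ is
a non-increasing function of $U_0$.

Add two more stubs to $G(a,b)$. Let $U[i,j]$ be the value when the first is
filled with $i$ and the second with $j$. Consider $i\in\{0,x_n\}$ and
$j\in\{1,x_n\}$. When $x_n=1$ the two choices of $j$ agree. So $U_1$ depends only
on $i$, and by monotonicity it is at least as large for $i=x_n$ as for $i=0$.
When $x_n=0$ the two choices of $i$ agree. So $U_0$ depends only on $j$, and it
is at most as large for $j=x_n$ as for $j=1$. Consequently, for every formula,
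\begin{equation}\label{eq:key}
U[x_n,x_n]-U[0,x_n]\ \ge\ U[x_n,1]-U[0,1].
\end{equation}
Taking expectations and using exchangeability of the stubs, we get
\[
\Phi(a+2,b)-\Phi(a+1,b;1,0,0)\ \ge\ \Phi(a+1,b;0,1,0)-\Phi(a,b;1,1,0).
\]
We substitute (\ref{eq:shift}). The linear terms equal $-\lambda_{n,1}$ on both
sides, so $\Delta_1^2\Phi(a,b)\ge-o(1)$. The same argument with $\bar x_n$ gives
$\Delta_2^2\Phi(a,b)\ge-o(1)$.

Next consider $i\in\{\bar x_n,1\}$ and $j\in\{1,x_n\}$. Again $U_1$ depends only
on $i$ and $U_0$ only on $j$, and each is largest for the filling $1$. Hence
$U[1,1]-U[\bar x_n,1]\le U[1,x_n]-U[\bar x_n,x_n]$. In expectation,
\[
\Phi(a,b;0,2,0)-\Phi(a,b+1;0,1,0)\ \le\ \Phi(a+1,b;0,1,0)-\Phi(a+1,b+1).
\]
By (\ref{eq:shift}), $\Delta_1\Delta_2\Phi(a,b)\le o(1)$. The lemma now follows
from (\ref{eq:psi}) and (\ref{eq:cavity}).
\end{IEEEproof}

We write $\mu(\psi)=\sum_{a,b}\mu(a,b)\psi(a,b)$. We say that $\mu\preceq\nu$ if
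$\mu(\psi)\le\nu(\psi)$ for all $\psi\in\mathcal C$. This is the directionally
convex order \cite{ShS07} for the pair $(a,-b)$. It forces $\mu$ and $\nu$ to
have the same means, and hence the same density.

\begin{theorem}[Ordering]\label{thm:order}
Let $k\ge2$, let $f:\{0,1\}^k\to[-1,0]$ be non-decreasing, let $h\in\mathbb R$,
and let $\beta\in(0,\infty]$. If the degree distributions $\mu$ and $\nu$
satisfy $\mu\preceq\nu$, then
\[
u_n(\mu)\le u_n(\nu)+o(1).
\]
In particular, $e_n(\nu)\le e_n(\mu)+o(1)$.
\end{theorem}
\begin{IEEEproof}
Let $\mu_t=(1-t)\mu+t\nu$, and let $\psi_{n,t}$ be the function (\ref{eq:psi})
for $\mu_t$. The quantity $\bar u_n(\mu_t)$ is a polynomial in $t$. By the
product rule and the symmetry between the variables,
\begin{equation}\label{eq:derivative}
\frac{d}{dt}\bar u_n(\mu_t)=\nu(\psi_{n,t})-\mu(\psi_{n,t}).
\end{equation}
By (\ref{eq:psi}), this is at most $2d(\mu)+2d(\nu)$ in absolute value. Fix $t$.
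Every subsequence has a further subsequence along which $\psi_{n,t}$ converges
pointwise, and the limit $\psi$ is in $\mathcal C$ by Lemma \ref{lem:convex}. By
dominated convergence, (\ref{eq:derivative}) tends to $\nu(\psi)-\mu(\psi)\ge0$
along it. So the lower limit of (\ref{eq:derivative}) is non-negative for every
$t$. Integrating over $[0,1]$ and applying Fatou's lemma proves the theorem.
\end{IEEEproof}

\begin{corollary}\label{cor:order}
\begin{enumerate}
\item[(a)] If $\zeta$ is a law on the non-negative integers with mean $r>0$, then
$e_n(\zeta\otimes\zeta)\le e_n(\rho_r\otimes\rho_r)+o(1)$. Thus regular formulas
are the least satisfiable among those with i.i.d.\ literal degrees.
\item[(b)] If $\mu$ and $\nu$ give the same law to the total degree $a+b$, and
$|a-b|\le1$ under $\mu$, then $e_n(\nu)\le e_n(\mu)+o(1)$. Thus balanced signs
are the least satisfiable for any law of the total degree.
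\item[(c)] Let $I_n(\zeta)$ be the expected independence number of the
configuration multigraph on $n$ vertices with i.i.d.\ degrees of law $\zeta$. If
$\zeta$ has mean $d\in(0,\infty)$, then $I_n(\rho_d)\le I_n(\zeta)+o(n)$.
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
Extend a convex sequence to the reals by linear interpolation. Its mean under
$\rho_r$ is then its value at $r$. By Jensen's inequality, $\rho_r$ minimizes
the mean of every convex sequence among integer laws with mean $r$. Applying
this to each coordinate in turn gives
$\rho_r\otimes\rho_r\preceq\zeta\otimes\zeta$, which proves (a).

For (b), renaming $x_v$ as $\bar x_v$ does not change $M$. So we may assume that
$\mu$ and $\nu$ are symmetric in $a$ and $b$. Given $a+b=c$, the degree $a$ then
has mean $c/2$ under $\nu$, and it has law $\rho_{c/2}$ under $\mu$. Every
$\psi\in\mathcal C$ is convex along the line $a+b=c$, because
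\[
\psi(a+2,b)-2\psi(a+1,b+1)+\psi(a,b+2)=\brc{\Delta_1^2+\Delta_2^2-2\Delta_1\Delta_2}\psi(a,b)\ge0 .
\]
Hence $\mu\preceq\nu$.

For (c), take $k=2$, $f=\mathrm{OR}-1$, $h=-1$, $\beta=\infty$, and give every
negative literal degree zero. The clauses are the edges of the multigraph. An
uncovered edge can be covered at unit cost, so $-U$ is the size of a minimum
vertex cover and $n+U$ is the independence number. The required order follows
from convexity in $a$.
\end{IEEEproof}

With $\zeta=\pi_r$, part (a) says that a uniform formula is at least as
satisfiable as a regular formula of the same density, up to $o(n)$ clauses. In
the next section we show that the uniform formula can afford a higher density.

\section{Strict Gain from Poisson Degrees}\label{sec:strict}
From now on $U=-M$. A stub filled with $0$ is a clause of length $k-1$, and a
stub filled with $1$ has no effect. Fix $r>0$, $\delta\in(0,1]$, and
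$t\in(0,1)$, and put
\[
\mu=\rho_r\otimes\rho_r,\qquad\nu=\pi_{r+\delta}\otimes\pi_{r+\delta},\qquad\mu_t=(1-t)\mu+t\nu .
\]
Let $G$ be the relaxed formula on $n-1$ variables with degree distribution
$\mu_t$. Call a literal {\it blocked} if it is false in every optimal assignment
of $G$. Adding a clause to $G$ increases $M$ by one if all its literals are
blocked, and otherwise leaves $M$ unchanged. Let $\phi$ be the fraction of spare
edges whose literal is blocked, with $\phi=0$ if there are no spare edges. Let
\[
q_n\triangleq E\brc{\phi^{k-1}}.
\]
Given $G$ and the set of its spare edges, these edges are in uniform order. So
for fixed $j$, any $j$ given spare positions all carry blocked literals with
probability $E(\phi^j)+o(1)$.

In $G(a,b)$, let $X_a$ be the increase of $M$ over $M(G)$ when $x_n$ is set to
$0$, and let $Y_b$ be the increase when it is set to $1$. These are the costs of
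adding $a$ and $b$ clauses of length $k-1$ respectively. Define
$g_n(a,b)\triangleq E\min(X_a,Y_b)$. By (\ref{eq:cavity}),
\begin{equation}\label{eq:g}
-\psi_{n,t}(a,b)=g_n(a,b)-\eta_n(a+b)+o(1).
\end{equation}
Adding a bounded number of clauses of length $k-1$ amounts to a bounded shift of
$s_0$. Such a shift changes the law of $z$ by $O(1/L)$ in total variation.
Adding these clauses one at a time, we obtain, for fixed $a$ and $b$,
\begin{equation}\label{eq:moments}
E(X_a)=aq_n+o(1),\qquad E(Y_b)=bq_n+o(1),\qquad g_n(1,1)=E\brc{\phi^{2k-2}}+o(1).
\end{equation}
We will need $g_n(1,1)$ to be comparable with $q_n$. The next lemma provides the
two estimates from which this follows.

\begin{lemma}\label{lem:blocked}
We have $E(\phi)\le(r+1)q_n+o(1)$ and $e_n(\mu_t)\le(r+1)q_n+o(1)$.
\end{lemma}
\begin{IEEEproof}
Up to $o(1)$, $E(\phi)$ is the probability that the literal $\ell$ at position
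$w$ of the list is blocked. Suppose that $\ell$ has $a+1$ edges and $\bar\ell$
has $b$ edges. Consider the reference law under which the degree pair of this
variable is size-biased by its total degree, and the other $n-2$ degree pairs
are independent with law $\mu_t$. If the total number of edges is $N\ge w$, the
true law has density $(n-1)d(\mu_t)/N$ with respect to it. This density tends to
one in probability, so the two laws are at total variation distance $o(1)$.
Under the reference law the mean of $b$ is
\begin{equation}\label{eq:meanb}
\frac{(1-t)r^2+t(r+\delta)^2}{(1-t)r+t(r+\delta)}\le r+1 .
\end{equation}

Fix $a$ and $b$. W.h.p.\ the other $a+b$ edges of this variable lie in distinct
clauses. As in the proof of Lemma \ref{lem:cavity}, $G$ then has the form
$G'(a,b)$, with $\ell$ in the role of $x_n$. Here $G'$ is a relaxed formula on
$n-2$ variables, with $w$ shifted by a bounded amount. If $Y_b=0$ for $G'$, then
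some optimal assignment of $G$ makes $\ell$ true. So $\ell$ can be blocked only
if $Y_b\ge1$ for $G'$.

The shift of $w$ changes the probability of this event by $O(1/L)$. The number
of variables matters only through the number of those with at least one edge.
That number is binomial, with a success probability in $(0,1)$ because
$0<\mu_t(0,0)<1$. So passing from $n-2$ to $n-1$ variables changes the
probability by $o(1)$. By (\ref{eq:moments}) and Markov's inequality, $\ell$ is
blocked with probability at most $bq_n+o(1)$. The error term can be taken in
$[0,1]$. Averaging over $(a,b)$ and using (\ref{eq:meanb}) proves the first
bound.

For the second bound, call a clause essential if deleting it decreases $M$.
Every clause violated by an optimal assignment is essential. So $M(G)$ is at
most $L$ plus the number of essential clauses of length $k$. Deleting the first
such clause in the list amounts to replacing $w$ by $w+k$, which makes its edges
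spare. It is therefore essential with probability
$E(\phi^k)+o(1)\le q_n+o(1)$. The clauses are exchangeable, and their number
divided by $n$ converges in mean to $d(\mu_t)/k\le r+1$. Since
$E(M(G))=ne_n(\mu_t)+o(n)$, the bound follows.
\end{IEEEproof}

The following deterministic lemma is a strict form of Jensen's inequality. It
uses that a bounded concave function with a positive initial slope has to bend,
and that the Poisson law charges both sides of every bend.

\begin{lemma}\label{lem:jensen}
Let $r>0$ and $\theta\in(0,1]$, and let $A$ have law $\pi_r$. Define
\begin{equation}\label{eq:delta}
\theta'=(1-e^{-r})\theta,\qquad J=\lceil2r/\theta'\rceil,\qquad
\delta(r,\theta)=\frac{\theta'}4\min\left\{e^{-r},\prob(A>J)\right\}.
\end{equation}
Let $g(a,b)$ be non-decreasing and concave in each argument. Suppose that, for
some $q\ge0$ and all $a$ and $b$,
\[
g(a,0)=g(0,b)=0,\qquad g(a,1)\le q,\qquad g(1,b)\le q,\qquad g(1,1)\ge\theta q .
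\]
Then $(\pi_{r+\delta}\otimes\pi_{r+\delta})(g)\le(\rho_r\otimes\rho_r)(g)$ for
$\delta=\delta(r,\theta)$.
\end{lemma}
\begin{IEEEproof}
Let $A,B$ have law $\pi_r$ and let $A',B'$ have law $\rho_r$, all independent.
By concavity, all increments of $g$ lie in $[0,q]$. Hence
\begin{equation}\label{eq:price}
(\pi_{r+\delta}\otimes\pi_{r+\delta})(g)\le Eg(A,B)+2\delta q .
\end{equation}
The function $\gamma(a)=Eg(a,B)$ is concave, with $\gamma(0)=0$,
$\gamma(1)\ge\theta'q$, and $\gamma\le rq$. Put
$\kappa_j=2\gamma(j)-\gamma(j-1)-\gamma(j+1)\ge0$ for $j\ge1$. Then
$\gamma(a)=a\gamma(1)-\sum_{j\ge1}\kappa_j(a-j)^+$, and
\[
\sum_{j=1}^J\kappa_j=\gamma(1)-\brc{\gamma(J+1)-\gamma(J)}\ge\theta'q-\frac{rq}{J+1}\ge\frac{\theta'q}2 .
\]
Since $E(A'-j)^+=(r-j)^+$, we have
\[
E(A-j)^+-E(A'-j)^+=\min\left\{E(A-j)^+,E(j-A)^+\right\}.
\]
This is non-negative for all $j$, and it is at least
$\min\{\prob(A>J),e^{-r}\}$ for $1\le j\le J$. Therefore
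$E\gamma(A')-E\gamma(A)\ge2\delta q$, and the right side of (\ref{eq:price}) is
at most $Eg(A',B)$. Finally, $Eg(A',B)\le Eg(A',B')$ by concavity in the second
argument.
\end{IEEEproof}

We now combine the two lemmas along the path $\mu_t$.

\begin{theorem}[Strict gain]\label{thm:shift}
Let $r>0$, and let $\delta(r,\theta)$ be given by (\ref{eq:delta}).
\begin{enumerate}
\item[(a)] If $k\ge3$ and $\delta=\delta\brc{r,(r+1)^{-2}}$, then
$e_n(\pi_{r+\delta}\otimes\pi_{r+\delta})\le e_n(\rho_r\otimes\rho_r)+o(1)$.
\item[(b)] If $k=2$, $0<\epsilon\le r+1$, and
$\delta=\delta\brc{r,\epsilon/(r+1)}$, then
$e_n(\pi_{r+\delta}\otimes\pi_{r+\delta})\le\max\{e_n(\rho_r\otimes\rho_r),\epsilon\}+o(1)$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Let $\bar e_n(t)=-\bar u_n(\mu_t)$, and fix $t\in(0,1)$. Every subsequence has a
further subsequence along which $g_n\to g$ pointwise, $\eta_n\to\eta\ge0$,
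$q_n\to q$, and $E(\phi)$ converges. By (\ref{eq:derivative}), (\ref{eq:g}), and
dominated convergence,
\begin{equation}\label{eq:slope}
\bar e_n'(t)\to\nu(g)-\mu(g)-2\delta\eta\le\nu(g)-\mu(g)
\end{equation}
along it. The function $g$ is concave in each argument by Lemma
\ref{lem:convex} and (\ref{eq:g}). By its definition it is non-decreasing and
vanishes when $a=0$ or $b=0$. By (\ref{eq:moments}), $g(a,1)\le q$ and
$g(1,b)\le q$. To apply Lemma \ref{lem:jensen}, it remains to bound $g(1,1)$
from below.

Let $k\ge3$. H\"older's inequality gives
\[
\brc{E\phi^{k-1}}^{2k-3}\le\brc{E\phi}^{k-1}\brc{E\phi^{2k-2}}^{k-2}.
\]
With Lemma \ref{lem:blocked} and (\ref{eq:moments}), this becomes
$q^{2k-3}\le((r+1)q)^{k-1}g(1,1)^{k-2}$ in the limit. Since $(k-1)/(k-2)\le2$,
we get $g(1,1)\ge q/(r+1)^2$. By Lemma \ref{lem:jensen}, the right side of
(\ref{eq:slope}) is at most zero. Hence $\limsup_n\bar e_n'(t)\le0$ for every
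$t\in(0,1)$. The derivatives are uniformly bounded, so Fatou's lemma gives
$\bar e_n(1)\le\bar e_n(0)+o(1)$. This proves (a).

Let $k=2$, and suppose that $\bar e_n(t)>\epsilon$ along the subsequence. Lemma
\ref{lem:blocked} gives $q\ge\epsilon/(r+1)$. By (\ref{eq:moments}) and Jensen's
inequality, $g(1,1)\ge q^2\ge\epsilon q/(r+1)$. So Lemma \ref{lem:jensen}
applies again, and
$\limsup_n\bar e_n'(t)\mathbf 1\{\bar e_n(t)>\epsilon\}\le0$. The expression
under the limit is almost everywhere the derivative of
$\max\{\bar e_n(t),\epsilon\}$. Integrating it proves (b).
\end{IEEEproof}

In the next section we turn Theorem \ref{thm:shift} into a statement about
thresholds.

\section{Gap Between Thresholds and Discussion}\label{sec:threshold}
For $p=1$ we have to pass from $o(n)$ violated clauses to none, in the uniform
model. We claim no novelty for this step. Results of this kind belong to the
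recent work on the satisfiability conjecture \cite{OAI26,Pan26}. The use of a
deletion estimate is taken from \cite{OAI26}, and replacing short clauses by
long ones goes back to Friedgut \cite{Fri99}. We include a proof of the
statement that we need.

\begin{lemma}\label{lem:exact}
Let $k\ge3$. If uniform formulas of density $\alpha$ have $E(M)=o(n)$, then
uniform formulas of any density $\alpha'<\alpha$ are satisfiable w.h.p.
\end{lemma}
\begin{IEEEproof}
Let uniform legal clauses arrive as a Poisson process of rate one, and put
$T=\alpha n$. A {\it $j$-assignment} gives the value $*$ to at most $j$
variables and truth values to the others. It satisfies every clause that has a
true literal or a starred variable. Let $\tau_j$ be the minimum of $T$ and the
first time at which no $j$-assignment satisfies all clauses that have arrived.
Define $\tau_j^v\ge\tau_j$ in the same way, ignoring the clauses that contain
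the variable $x_v$. We will show that
\begin{equation}\label{eq:delay}
E\brc{\tau_j^v-\tau_j}^{5/4}\le K
\end{equation}
for all $j$ and $v$, where $K$ depends only on $k$ and $\alpha$.

First we deduce the lemma. For $j<n$, some assignment with exactly $j+1$ stars
satisfies all clauses arriving before $\tau_{j+1}$. Each of its starred
variables has $\tau_j^v\ge\tau_{j+1}$. Hence
$(j+1)(\tau_{j+1}-\tau_j)^{5/4}\le\sum_v(\tau_j^v-\tau_j)^{5/4}$, and
(\ref{eq:delay}) gives $E(\tau_{j+1}-\tau_j)\le(Kn/(j+1))^{4/5}$. Summing over
$j$, we get
\[
E\brc{\tau_{\lfloor\epsilon n\rfloor}-\tau_0}\le5K^{4/5}\epsilon^{1/5}n\qquad\text{for }0<\epsilon<1.
\]
Starring one variable in each violated clause shows that
$\tau_{\lfloor\epsilon n\rfloor}=T$ w.h.p. As $\epsilon$ is arbitrary,
$E(T-\tau_0)=o(n)$, which implies the lemma.

To prove (\ref{eq:delay}), condition on the number $D$ of clauses that contain
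the variable $x_v$ and arrive by time $T$. It is Poisson with mean $k\alpha$,
and we may assume $D\ge1$. Let $S_t$ be the set of $j$-assignments of the other
$n-1$ variables which satisfy the other clauses up to time $t$. A family of
clauses {\it kills} a set $S$ if no member of $S$ satisfies the whole family.
Let $Q_t$ be the probability that $D$ fresh uniform legal clauses of length
$k-1$ on these variables kill $S_t$. It is non-decreasing in $t$.

If $\tau_j\le t<T$, then $S_t$ is killed by the remainders of the clauses
containing the literal $x_v$, and also by the remainders of those containing
$\bar x_v$. Given the signs, these are independent families of at most $D$
clauses each. So, given the process $(S_t)$, this event has probability at most
$Q_t^2$. For $i\ge1$, let $t_i$ be the first time at which $Q_t>2^{-i}$, and let
$W_i=(\tau_j^v-t_i)^+$. Since
$Q_t^2\le\sum_{i\ge1}4^{1-i}\mathbf 1\{t\ge t_i\}$,
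\begin{equation}\label{eq:dyadic}
E\brc{\tau_j^v-\tau_j}^{5/4}\le\frac54E\int_0^{\tau_j^v}Q_t^2\brc{\tau_j^v-t}^{1/4}dt
\le\sum_{i\ge1}4^{1-i}E\brc{W_i^{5/4}}.
\end{equation}
We claim that $E(W_i^2)=O((D2^i)^3)$. Then $E(W_i^{5/4})=O((D2^i)^{15/8})$, so
(\ref{eq:dyadic}) is $O(D^{15/8})$, and averaging over $D$ gives
(\ref{eq:delay}).

Put $\xi=2^{-i-1}/D$. If $(n-1)\sqrt\xi<k$, the claim follows from
$W_i\le\alpha n$. Assume the contrary. Let $S$ be a non-empty set of
$j$-assignments, and let $F$ be the number of literals that are false in all its
members. One uniform legal clause of length $l$ kills $S$ with probability
$y_l=2^{-l}\binom Fl/\binom{n-1}l$. Since $k\ge3$, we have
$y_{k-1}\le(F/(2n-2))^2\le1/4$. So if $y_{k-1}\ge\xi$, then
$F\ge2(n-1)\sqrt\xi\ge2k$, and
\[
\frac{y_k}{y_{k-1}}=\frac{F-k+1}{2(n-k)}\ge\frac{\sqrt\xi}2 .
\]
In this case $R=\lceil4/\sqrt\xi\,\rceil$ independent clauses of length $k$ kill
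$S$ with probability at least $1-e^{-2y_{k-1}}\ge y_{k-1}$. Thus, for every set
$S$, replacing one clause of length $k-1$ by $R$ clauses of length $k$ lowers
the probability of killing $S$ by at most $\xi$.

We replace the $D$ short clauses one at a time, conditioning on all the other
clauses at each step. This shows that $DR$ clauses of length $k$ kill $S_{t_i}$
with probability at least $2^{-i}-D\xi=2^{-i-1}$. After the stopping time $t_i$,
clauses avoiding the variable $x_v$ arrive at rate $1-k/n$. The number of
batches of $DR$ such clauses needed to empty $S_t$ is dominated by a geometric
variable of mean $2^{i+1}$. Hence $E(W_i^2)=O((DR2^i)^2)=O((D2^i)^3)$, as
claimed.
\end{IEEEproof}

We also use two published facts about the uniform model. For every $k\ge2$ and
$\alpha>0$, the ratio $E(M)/n$ converges as $n\to\infty$ \cite{BGT13}. For every
$k\ge2$ and $p\in(0,1]$, we have $0<\alpha_{\rm unif}(p)<\infty$
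\cite{ChR92,ANP07}.

\begin{theorem}\label{thm:main}
Let $k\ge2$ and $p\in(0,1]$, with $(k,p)\ne(2,1)$. The thresholds defined in
(\ref{eq:defreg}) and (\ref{eq:defunif}) satisfy
\[
\alpha^*(p)<\alpha_{\rm unif}(p).
\]
\end{theorem}
\begin{IEEEproof}
We may assume $\alpha^*(p)>0$. Take $\alpha>0$ in the set in (\ref{eq:defreg}),
and put $r=k\alpha/2$ and $\epsilon=(1-p)2^{-k}\alpha$. By Lemma
\ref{lem:basic}(c), $\liminf_ne_n(\rho_r\otimes\rho_r)\le\epsilon$. Let $\delta$
be given by Theorem \ref{thm:shift}. Part (b) of that theorem is applicable when
$k=2$, because then $p<1$ and $0<\epsilon\le r$. Put
$\alpha_1=\alpha+2\delta/k$. By Theorem \ref{thm:shift}, Lemma
\ref{lem:basic}(b), and the convergence quoted above, uniform formulas of
density $\alpha_1$ satisfy
\[
\lim_{n\to\infty}E(M)/n\le\epsilon .
\]
If $p<1$, then $\epsilon<(1-p)2^{-k}\alpha_1$, so these formulas are
$p$-satisfiable w.h.p.\ by Lemma \ref{lem:basic}(c). If $p=1$, then
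$\epsilon=0$ and Lemma \ref{lem:exact} applies. In both cases
\begin{equation}\label{eq:gap}
\alpha_{\rm unif}(p)\ge\alpha+\frac{2\delta}k .
\end{equation}
In particular $\alpha^*(p)$ is finite. Now let $\alpha$ tend to $\alpha^*(p)$
within the set in (\ref{eq:defreg}). By (\ref{eq:delta}), $\delta$ stays bounded
away from zero, and the theorem follows.
\end{IEEEproof}

The excluded case is a true exception, since both thresholds equal one for
$k=2$ and $p=1$. Theorem \ref{thm:main} shows that any lower bound on the
regular threshold, such as those of \cite{RARS10a,RARS10b}, is also a lower
bound on the uniform threshold, and that outside this case it cannot be tight
there. For non-integer $r$, one could instead give both literals of a variable
the same degree, drawn from $\rho_r$. Since $\Delta_1\Delta_2\psi\le0$ on
$\mathcal C$, this distribution precedes $\rho_r\otimes\rho_r$ in our order. By
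Theorem \ref{thm:order}, the proof above covers this version as well.

Neither of the main hypotheses in Section \ref{sec:order} can be removed. To see
that $f$ must be monotone, consider the maximum cut. A random $2$-regular graph
has a cut containing all but $o(n)$ edges. Spreading its degrees to $0$ and $4$
produces a random $4$-regular graph on about half of the vertices, in which
every cut misses a positive fraction of the edges. Likewise, Corollary
\ref{cor:order}(a) fails if the two literal degrees may be dependent. Giving the
degrees $(2r,2r)$ to half of the variables and $(0,0)$ to the rest produces a
regular formula of twice the density.

Two questions remain. First, the gap in (\ref{eq:gap}) is far below the true
one, which is of order $k$ for $p=1$ and large $k$ \cite{CoP16}. Obtaining the
right order by this method would require a lower bound on the curvature of $g$
near $(r,r)$. Second, our results concern the existence of good assignments, and
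they do not explain the longer running times observed in \cite{BDIS05}. It would
be interesting to know whether Theorem \ref{thm:order} remains true when the
optimum is replaced by the best value attainable by local algorithms.

\end{document}
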